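# Accuracy and Determinism: Exact Limits of Chaining Conditional Mutual Information in Gaussian Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaining conditional mutual information (CCMI) recovers the rate $\sqrt{d/n}$ for classes of VC-dimension $d$, and its rate-distortion form can adapt to the learner and the distribution. This paper determines how far that adaptation goes for two symmetric Gaussian classes in $\mathbb R^d$, with identity covariance, mean in a fixed ball, zero-one loss and $2\le d\le cn$. Here the plug-in classifier has excess risk and generalization gap $O(d/n)$. We consider all bounds that condition on the super sample and then use only subgaussianity in the empirical metric. For every learner with worst-case excess risk at most $\epsilon\in[Cd/n,c]$, each such bound is $\Omega(d/(n\epsilon^{1/4}))$ for some mean. Deterministic learners that output halfspaces pay a further $\Omega(d^{1/2}n^{-3/4})$. Both terms are attained. Consequently, the best worst-case sum of excess risk and bound has order $(d/n)^{4/5}$ over all learners, and order $(d/n)^{4/5}+d^{1/2}n^{-3/4}$ for CCMI with deterministic halfspace learners.

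## 1 Introduction

Information-theoretic generalization bounds [15, 20] have been tightened by chaining [1] and by conditioning on a super sample [17]. Hafez-Kolahi et al. [7] combined the two ideas into CCMI, a bound for deterministic learners that sums a conditional rate-distortion function over scales. Taking the worst super sample, they obtained the rate $\sqrt{d/n}$ for VC classes. They proposed studying the bound before this last step, where it still depends on the learner and the distribution. Chaining has since been sharpened by stochastic chains [22] and by an integral that is two-sided for Gaussian processes [12]. For estimating a Gaussian mean under the square loss, stochastic chaining gives the correct order $1/n$ [22].

The known limitations concern unchained bounds. Haghifam et al. [8] showed that many of them fail for gradient descent. Livni [13], Attias et al. [2] and Yueksel [21] showed that every accurate learner of certain convex problems has large mutual information, conditional mutual information and loss-difference information, respectively. It was noted in [19] that the examples of [8] leave chained bounds open, and in [16] that CCMI is not evaluated in [2]. To our knowledge, no lower bound valid for all accurate learners was known for chained bounds.

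This paper proves such a lower bound and shows that it is sharp. The example is the classification of two Gaussians under the zero-one loss, which lies within the VC setting of [7]. We find the trade-off between excess risk and the best possible chaining bound, up to constants. For learners with excess risk $O(d/n)$, the rate $\sqrt{d/n}$ can be improved to $(d/n)^{3/4}$ and no further, although the true gap can be $O(d/n)$. The determinism that CCMI requires has its own polynomial cost, which is visible in low dimension. Proofs are given in the appendices.

Several ideas are borrowed. Correlating the output with the score of the sample is the fingerprinting method [5, 3], which underlies the lower bounds of [2, 21]. It has been combined with the divergence theorem in [14]. We also use decoupling [4] and the Poisson functional representation [11, 10]. The new step is to build, from the learner's predictions on ghost examples, a process that is subgaussian in the empirical metric and has a large bias. This bounds all chains at once.

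## 2 Notation and Preliminaries

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line. Superscripts on $\mathbb E$, $I$ and $H$ indicate conditioning. The standard normal density and distribution function are $\varphi$ and $\Phi$. Throughout, $2\le d\le n$.

**The problem.** Let $\Theta=\{\theta\in\mathbb R^d:\|\theta-\frac32e_1\|\le\frac12\}$, so that $1\le\|\theta\|\le2$ on $\Theta$. Under $\mu_\theta$, the label $Y$ is a uniform sign and $X=Y(\theta+G)$, with $G\sim N(0,I_d)$ independent of $Y$. For an example $\xi=(x,y)$, write $z=yx$. Thus $Z=\theta+G$.

A classifier is a measurable map $w:\mathbb R^d\to\{-1,1\}$. Its loss is $\ell(w,\xi)=\mathbb 1(w(x)\ne y)$ and its risk is $L_\theta(w)$. A halfspace is a classifier $h_v(x)=\operatorname{sign}\langle v,x\rangle$. The Bayes classifier is $h_\theta$.

A learner maps $S\sim\mu_\theta^{\otimes n}$ measurably, and possibly at random, to a classifier $W$. It is *proper* if $W$ is always a halfspace. Define

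$$\mathrm{exc}(\theta)=\mathbb E L_\theta(W)-L_\theta(h_\theta),\qquad \mathrm{gen}(\theta)=\mathbb E\Big[L_\theta(W)-\frac1n\sum_{j=1}^n\ell(W,S_j)\Big].$$

The learner is *$\epsilon$-accurate* if $\mathrm{exc}(\theta)\le\epsilon$ for all $\theta\in\Theta$.

**CCMI.** The super sample $\tilde S=(S^{(1)},S^{(2)})$ consists of $2n$ independent examples. Independent uniform signs $U_j$ select the training set $S$ and the ghost set $S'$. The pair $(S_j,S_j')$ is $(S_j^{(2)},S_j^{(1)})$ if $U_j=1$, and is reversed otherwise. The empirical metric of [7, Eq. (25)] is

$$\rho(w,w')^2=\frac1n\,\#\{(x,y)\in\tilde S: w(x)\ne w'(x)\}.$$

For a deterministic learner, the bound of [7, Eqs. (26)–(27)] is

$$\mathrm{CCMI}(\theta)=\frac{6\sqrt2}{\sqrt n}\,\mathbb E\sum_{k\ge0}2^{-k}\sqrt{R^{\tilde S}(2^{-k})},\qquad R^{\tilde S}(D)=\inf_\Pi I^{\tilde S}(\Pi(W);S).$$

The infimum is over maps $\Pi$ of the hypothesis class into itself with $\rho(W,\Pi(W))\le D$ almost surely.

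**The best chaining bound.** Fix $\tilde S$. Consider real functions $F_w$ of $U$ that depend on $w$ only through its pattern of predictions on $\tilde S$, and are defined for all $2^{2n}$ patterns. Call the family *admissible* if each $F_w$ has mean zero and each $F_w-F_{w'}$ is $\rho(w,w')$-subgaussian. Define

$$b(\tilde S)=\sup_{F\text{ admissible}}\mathbb E^{\tilde S}[F_W(U)],\qquad \mathrm{Ch}(\theta)=\frac1{\sqrt n}\,\mathbb E\,b(\tilde S).\tag{1}$$

The quantity $b$ is nonnegative. It is also measurable, being a supremum of fixed linear functions of the conditional law of $U$ and the pattern of $W$. An inequality that holds for all admissible families cannot give a bound below $\mathrm{Ch}$.

**Lemma 1.** *Every learner satisfies $|\mathrm{gen}(\theta)|\le\sqrt2\,\mathrm{Ch}(\theta)$. Every deterministic learner satisfies $\mathrm{Ch}(\theta)\le\mathrm{CCMI}(\theta)$.*

## 3 Accuracy and Determinism

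For a fixed example $\xi$, let $q_\theta(\xi)$ be the probability that the learner, trained on $\mu_\theta^{\otimes n}$, classifies $\xi$ correctly. The *undecided region* and its weighted size are

$$B_\theta=\{\xi:\tfrac14<q_\theta(\xi)<\tfrac34\},\qquad \Lambda(\theta)=\sup_{\|v\|=1}\mathbb E_{\xi\sim\mu_\theta}\big[\langle v,G\rangle^2\,\mathbb 1_{B_\theta}(\xi)\big].$$

Fix a smooth function $g$ that is $0$ on $[0,\frac14]$, is $1$ on $[\frac34,1]$, and has $0\le g'\le3$. The response of the learner to a change of $\theta$ is measured by

$$T(\theta)=\mathbb E_{\xi\sim\mu_\theta}\big\langle\kappa(\xi),\nabla_\theta q_\theta(\xi)\big\rangle,\qquad \kappa(\xi)=g'(q_\theta(\xi))\,(z-\theta).$$

**Lemma 2.** *For every learner and every $\theta\in\Theta$,*

$$T(\theta)\le Cn\,\big(\Lambda(\theta)+\sqrt{d/n}\big)^{1/2}\,\mathrm{Ch}(\theta)+Cd\sqrt n\,e^{-n^{1/4}/2}.$$

This inequality is of Cramér–Rao type. A learner that responds to $\theta$ through a thin undecided region must have a large chaining bound. Accuracy and determinism each make the region thin.

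### 3.1 Accuracy

**Lemma 3.** *There is a universal $c_1>0$ such that every $\epsilon$-accurate learner with $\epsilon\le c_1$ satisfies the following.*

*(a) $\Lambda(\theta)\le C\sqrt\epsilon$ for all $\theta\in\Theta$.*

*(b) $T(\theta)\ge cd$ for some $\theta\in\Theta$.*

### 3.2 Determinism

A deterministic learner can be undecided only because its output changes with the sample. These changes contribute to $\mathrm{Ch}$.

**Lemma 4.** *For every deterministic learner and every $\theta\in\Theta$,*

$$\Lambda(\theta)\le C\tau\big(n\,\mathrm{Ch}(\theta)^2+1/n\big),$$

*where $\tau=1$ if the learner is proper and $\tau=\log n$ otherwise.*

### 3.3 Scope of the Lower Bounds

A lower bound on $\mathrm{Ch}$ applies to chaining mutual information [1], stochastic chaining [22, Theorem 3] and the rate-distortion integrals of [12], when they are used conditionally on $\tilde S$ with the metric $\rho$. In particular, it survives the replacement of the almost sure distortion of [7] by an expected distortion. By inequality (A.1) below, it also applies to the square-root bound based on evaluated conditional mutual information. Conditioning further on the learner's random seed does not help, since it moves the supremum in (1) inside an expectation.

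Bounds that look at a single index are not covered. Neither are arguments that compare the learner with a surrogate by a direct calculation, as in [16].

## 4 Exact Rates for Gaussian Classification

There are universal constants $c_0,C_0>0$ for which the next two theorems hold whenever

$$C_0\,d/n\le\epsilon\le c_0.\tag{2}$$

### 4.1 Lower Bounds

**Theorem 5.** *Assume (2). For every $\epsilon$-accurate learner there is $\theta\in\Theta$ at which the following hold.*

*(a) Whether or not the learner is deterministic or proper,*

$$\mathrm{Ch}(\theta)\ge c\,\frac{d}{n\,\epsilon^{1/4}}.$$

*(b) If the learner is deterministic and proper, then also*

$$\mathrm{Ch}(\theta)\ge c\,\frac{d^{1/2}}{n^{3/4}}.$$

*If it is deterministic and improper, this holds with the right side divided by $(\log n)^{1/4}$.*

### 4.2 Matching Upper Bounds

**Theorem 6.** *Assume (2).*

*(a) Some randomized proper $\epsilon$-accurate learner has $\mathrm{Ch}(\theta)\le Cd/(n\epsilon^{1/4})$ for all $\theta\in\Theta$.*

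*(b) Some deterministic proper $\epsilon$-accurate learner has, for all $\theta\in\Theta$,*

$$\mathrm{CCMI}(\theta)\le C\Big(\frac{d}{n\,\epsilon^{1/4}}+\frac{d^{1/2}}{n^{3/4}}\Big).$$

*Remark:* For the best deterministic proper learner, CCMI therefore matches the best possible chaining bound up to a constant. Changing the quantizers or the chain cannot improve its worst-case order.

**Corollary 7.** *There is a universal $c_2>0$ such that, for $2\le d\le c_2n$,*

$$\inf_{\text{all learners}}\ \sup_{\theta\in\Theta}\,(\mathrm{exc}+\mathrm{Ch})\asymp(d/n)^{4/5},$$

$$\inf_{\text{deterministic proper}}\ \sup_{\theta\in\Theta}\,(\mathrm{exc}+\mathrm{CCMI})\asymp(d/n)^{4/5}+d^{1/2}n^{-3/4}.$$

The second term dominates when $d<n^{1/6}$. In fixed dimension, the rate is $n^{-4/5}$ with randomization and $n^{-3/4}$ for deterministic proper learners.

## 5 Comparison with the True Gap

The plug-in learner outputs $h_{\bar Z}$, where $\bar Z=\frac1n\sum_jZ_j$. Its rates are classical [6, 9]. A short nonasymptotic proof is included for completeness.

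**Proposition 8.** *The plug-in learner has $\mathrm{exc}(\theta)\le Cd/n$ and $|\mathrm{gen}(\theta)|\le Cd/n$ for all $\theta\in\Theta$.*

Table 1: Best worst-case value of excess risk plus each quantity, for $2\le d\le c_2n$.

| Quantity | Learners | Best value |
|---|---|---|
| Absolute true gap | Deterministic proper | $O(d/n)$ |
| $\mathrm{Ch}$ | All | $\Theta((d/n)^{4/5})$ |
| $\mathrm{CCMI}$ | Deterministic proper | $\Theta((d/n)^{4/5}+d^{1/2}n^{-3/4})$ |

Label noise widens the separation. Suppose that each label is flipped independently with probability $(1-\gamma)/2$, and compute all quantities under the noisy distribution. All risks then lie in an interval of length $\gamma$, so accuracy is measured relative to $\gamma$.

**Corollary 9.** *Assume (2) and let $0<\gamma\le1$. In the noisy problem, every $\gamma\epsilon$-accurate learner has $\mathrm{Ch}(\theta)\ge cd/(n\epsilon^{1/4})$ for some $\theta\in\Theta$. Some deterministic proper $\gamma\epsilon$-accurate learner has $|\mathrm{gen}(\theta)|\le\gamma$ for all $\theta\in\Theta$.*

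Take $\epsilon=c_0$, $d=\lfloor c_0n/C_0\rfloor$ and $\gamma=n^{-1/2}$. Then the worst-case value of $\mathrm{Ch}$ stays above a universal constant for every $\gamma\epsilon$-accurate learner, although one such learner has gap at most $n^{-1/2}$. This is a counterpart for chained bounds of the limitation proved in [2].

## 6 Conclusion

The trade-off between accuracy and chaining was determined for Gaussian classification. The rate-distortion form of CCMI improves polynomially on $\sqrt{d/n}$, but it stays polynomially above $d/n$. The obstruction lies in the empirical metric, so a bound of the true order must use more than subgaussian increments in that metric. We do not know whether the factor $(\log n)^{1/4}$ for improper deterministic learners is needed.

## Broader Impact

This work is theoretical. It cautions against reading a large chaining bound as evidence of overfitting, or tuning a learner only to make such a bound small.

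# Appendices

Write $r=\|\theta\|$ and $u=\theta/r$. Let $\mathrm{Dis}(w,w')$ be the set of examples on which $w$ and $w'$ disagree. Fix a partition $\{1,\dots,n\}=I_1\cup I_2$ with $|I_1|,|I_2|\ge n/3$.

## A Proof of Lemma 1

By Hoeffding's lemma and $(a-a')^2\le2a^2+2a'^2$, the family

$$F_w=(2n)^{-1/2}\sum_jU_j\big(\ell(w,S_j^{(1)})-\ell(w,S_j^{(2)})\big)$$

is admissible, and so is $-F$. Since $\mathbb EF_W=\sqrt{n/2}\,\mathrm{gen}(\theta)$, the first claim follows.

Now fix $\tilde S$ and any admissible $F$. Let $w_Q,w_Q'$ be classifiers determined by a random variable $Q$. The Donsker–Varadhan inequality for each value of $Q$, followed by Cauchy–Schwarz, gives

$$\mathbb E^{\tilde S}[F_{w_Q}-F_{w_Q'}]\le\sqrt{2\,\mathbb E^{\tilde S}[\rho(w_Q,w_Q')^2]\;I^{\tilde S}(Q;U)}.\tag{A.1}$$

The second claim follows the chaining argument of [7]. Let $W_k=\Pi_k(W)$, where $\Pi_k$ has distortion at most $2^{-k}$, and let $W_{-1}$ be constant. Put $H_k=H^{\tilde S}(W_k)$. For a deterministic learner, $H_k=I^{\tilde S}(W_k;S)$.

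We have $\rho(W_k,W_{k-1})\le3\cdot2^{-k}$ for all $k\ge0$. Also, $W_k$ has the same pattern as $W$ once $2^{-k}<n^{-1/2}$. Applying (A.1) to each link gives

$$\mathbb E^{\tilde S}F_W\le3\sqrt2\sum_{k\ge0}2^{-k}\sqrt{H_k+H_{k-1}}\le6\sqrt2\sum_{k\ge0}2^{-k}\sqrt{H_k}.$$

Optimize each $\Pi_k$ and take the supremum over $F$. ∎

## B Proof of Lemma 2

**The process.** For $a\in\{1,2\}$, put

$$\psi_a(w)=\frac1{|I_a|}\sum_{i\in I_a}(1-\ell(w,S_i'))\,\kappa(S_i'),\qquad D_a=\sum_{j\in I_a}(Z_j-Z_j').$$

Define $F_w=\langle\psi_1(w),D_2\rangle+\langle\psi_2(w),D_1\rangle$.

**Its bias.** Differentiating the Gaussian likelihood gives

$$\nabla_\theta q_\theta(\xi)=\mathbb E\Big[(1-\ell(W,\xi))\sum_{j=1}^n(Z_j-\theta)\Big].\tag{B.1}$$

For $i\ne j$, the vector $Z_j'-\theta$ is centered and independent of $(W,S_i')$. Hence

$$\mathbb E\big[(1-\ell(W,S_i'))\langle\kappa(S_i'),Z_j-Z_j'\rangle\big]=\mathbb E\big[(1-\ell(W,S_i'))\langle\kappa(S_i'),Z_j-\theta\rangle\big]=:t_j.$$

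Since $S_i'\sim\mu_\theta$ is independent of $(S,W)$, the value $t_j$ does not depend on $i$. By (B.1),

$$\mathbb EF_W=\sum_{j=1}^nt_j=T(\theta).\tag{B.2}$$

**Its increments.** Define the operator norms

$$N_1=\Big\|\sum_{\xi\in\tilde S}\kappa(\xi)\kappa(\xi)^\top\Big\|,\qquad N_2=\Big\|\sum_{\xi\in\tilde S}(z-\theta)(z-\theta)^\top\Big\|.$$

Condition on $\tilde S$ and $(U_i)_{i\in I_1}$. Then $\psi_1$ is fixed, and Cauchy–Schwarz gives

$$\|\psi_1(w)-\psi_1(w')\|\le3\sqrt{N_1/n}\;\rho(w,w').$$

Moreover, $D_2=\sum_{j\in I_2}U_j(Z_j^{(2)}-Z_j^{(1)})$. So for fixed $v$, the variable $\langle v,D_2\rangle$ is centered and $\sqrt{2N_2}\|v\|$-subgaussian.

The same reasoning applies to the second term of $F$. The subgaussian parameter of a sum is at most the sum of the parameters. Hence, given $\tilde S$, each $F_w$ is centered and $F_w-F_{w'}$ is $6\sqrt{2N_1N_2/n}\,\rho(w,w')$-subgaussian.

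**The operator norms.** Put $\lambda=\Lambda(\theta)+\sqrt{d/n}\le2$. For a unit vector $v$, let $\zeta=\langle v,\kappa(\xi)\rangle^2$. Then $\zeta\le9\langle v,G\rangle^2$. Since $\kappa$ vanishes outside $B_\theta$, also $\mathbb E\zeta\le9\lambda$. With $s=\sqrt\lambda/100$,

$$\mathbb E[\zeta^2e^{s\zeta}]\le(\mathbb E\zeta)^{1/2}\,(\mathbb E[\zeta^3e^{2s\zeta}])^{1/2}\le C\sqrt\lambda.$$

Therefore

$$\mathbb Ee^{s\zeta}\le1+s\,\mathbb E\zeta+s^2\,\mathbb E[\zeta^2e^{s\zeta}]\le e^{C\lambda^{3/2}}.$$

By Chernoff's bound, for a large universal $C'$, the sum of $2n$ independent copies of $\zeta$ exceeds $C'n\lambda$ with probability at most $e^{-4n\lambda^{3/2}}$. Note that $n\lambda^{3/2}\ge d^{3/4}n^{1/4}\ge\max(d,n^{1/4})$. A union bound over a $\frac14$-net of the sphere, of size at most $9^d$, gives $N_1\le2C'n\lambda$ except with probability $e^{-n^{1/4}}$.

The same argument with $G$ in place of $\kappa$ and $\lambda=1$ gives $N_2\le2C'n$, with the same failure probability. Let $\mathcal G$ be the event that both bounds hold. It depends only on $\tilde S$.

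**Conclusion.** On $\mathcal G$, the family $F/(C\sqrt{n\lambda})$ is admissible. Thus

$$\mathbb E[F_W\mathbb 1_{\mathcal G}]\le C\sqrt{n\lambda}\;\mathbb Eb(\tilde S)=Cn\sqrt\lambda\,\mathrm{Ch}(\theta).$$

Next, $\|\psi_1(W)\|$ is at most $3|I_1|^{-1}\sum_{i\in I_1}\|Z_i'-\theta\|$. This upper bound is independent of $D_2$, and $\mathbb E\|D_2\|^2\le2nd$. Treating the other term in the same way gives $\mathbb EF_W^2\le Cnd^2$. By Cauchy–Schwarz,

$$\mathbb E[F_W\mathbb 1_{\mathcal G^c}]\le Cd\sqrt n\,e^{-n^{1/4}/2}.$$

Adding the two estimates and using (B.2) completes the proof. ∎

## C Proof of Lemma 3

(a) Let $q_\theta^*(\xi)=\mathbb 1(\langle\theta,z\rangle>0)$ and $f=|q_\theta-q_\theta^*|$. For almost every $\xi$, the value $f(\xi)$ is the probability that $W(x)\ne h_\theta(x)$. Since $\mathbb E[Y\mid X]=\tanh\langle\theta,X\rangle$,

$$\mathrm{exc}(\theta)=\mathbb E\big[f\,\tanh|\langle\theta,Z\rangle|\big].$$

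With $M=|\langle u,Z\rangle|$, this gives $\mathbb E[f\min(M,1)]\le2\epsilon$.

Fix a unit vector $v$ and put $\zeta=1+\langle v,G\rangle^2$. Pointwise,

$$f\zeta\le\frac{f\min(M,1)}{\sqrt\epsilon}+\zeta\,\mathbb 1(\sqrt\epsilon\,\zeta>1)+\zeta\,\mathbb 1(M\le1,\ M<\sqrt\epsilon\,\zeta).$$

The first two terms have expectations at most $2\sqrt\epsilon$ and $\sqrt\epsilon\,\mathbb E\zeta^2$.

For the third, $M\le1$ implies $|\langle u,G\rangle|\le3$. Hence $\zeta\le\zeta':=19+2\langle v,G_\perp\rangle^2$, where $G_\perp$ is the component of $G$ orthogonal to $u$. The variable $M$ is independent of $\zeta'$ and has density at most one. So the third term has expectation at most $\sqrt\epsilon\,\mathbb E\zeta'^2$. We obtain

$$\mathbb E\big[f\,(1+\langle v,G\rangle^2)\big]\le C\sqrt\epsilon.\tag{C.1}$$

Since $f\ge\frac14$ on $B_\theta$, part (a) follows.

(b) We have $|g(q_\theta)-q_\theta^*|\le3f$ and $f\le1$. So (C.1) gives

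$$\eta:=\sup_{\theta\in\Theta}\|g(q_\theta)-q_\theta^*\|_{L_2(\mu_\theta)}\le C\epsilon^{1/4}.$$

Consider the vector fields

$$V(\theta)=\mathbb E_{\mu_\theta}[(Z-\theta)\,g(q_\theta)],\qquad V^*(\theta)=\mathbb E_{\mu_\theta}[(Z-\theta)\,q_\theta^*]=\varphi(r)\,u.$$

Cauchy–Schwarz in each direction gives $\|V-V^*\|\le\eta$ on $\Theta$.

By (B.1), $\nabla_\theta q_\theta(\xi)$ is continuous in $\theta$ and has norm at most $\sqrt n$. So $V$ is continuously differentiable, and differentiation under the integral gives

$$\operatorname{div}V=T(\theta)+\mathbb E[(\|G\|^2-d)\,g(q_\theta)].$$

Direct calculation gives

$$\operatorname{div}V^*=-r\varphi(r)+(d-1)\frac{\varphi(r)}r,\qquad \mathbb E[(\|G\|^2-d)\,q_\theta^*]=-r\varphi(r).$$

Combining these identities,

$$T(\theta)=(d-1)\frac{\varphi(r)}r+\operatorname{div}(V-V^*)-\mathbb E\big[(\|G\|^2-d)(g(q_\theta)-q_\theta^*)\big].$$

The first term is at least $d\varphi(2)/4$. The last has absolute value at most $\sqrt{2d}\,\eta\le d\eta$. The ratio of surface area to volume for $\Theta$ is $2d$. By the divergence theorem, the average of the middle term over $\Theta$ is therefore at least $-2d\eta$.

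Hence the average of $T$ over $\Theta$ is at least $d(\varphi(2)/4-3\eta)$. This is at least $cd$ when $c_1$ is small enough. ∎

## D Proof of Lemma 4

We first record two facts about halfspaces.

**Lemma D.1.** *For $\theta\in\Theta$ and unit vectors $a,a',v$,*

$$L_\theta(h_a)-L_\theta(h_\theta)\le\|a-u\|^2,\tag{D.1}$$

$$c\|a-a'\|\le\mu_\theta(\mathrm{Dis}(h_a,h_{a'}))\le\mathbb E\big[(1+\langle v,G\rangle^2)\mathbb 1_{\mathrm{Dis}(h_a,h_{a'})}\big]\le C\|a-a'\|.\tag{D.2}$$

*Proof.* The left side of (D.1) equals $\Phi(-r\langle a,u\rangle)-\Phi(-r)$. This is at most $\varphi(0)\,r\|a-u\|^2/2$.

For (D.2), project $Z$ onto a plane containing $a$ and $a'$. The disagreement region is a double wedge whose angle is comparable to $\|a-a'\|$. At radius $t$, the density of the projection lies between $e^{-(t+2)^2/2}/2\pi$ and $e^{-(t-2)_+^2/2}/2\pi$. Given the projection, $\langle v,G\rangle^2$ has mean at most $1+(t+2)^2$. Integrate in polar coordinates. ∎

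**Fluctuations given the super sample.** Fix $\tilde S$. Let $\Psi(w)=n^{-1/2}(\ell(w,\xi))_{\xi\in\tilde S}$, so that $\|\Psi(w)-\Psi(w')\|=\rho(w,w')$. Put $m=\mathbb E^{\tilde S}\Psi(W)$.

Let $e$ be the unit vector in the direction of $\Psi(W)-m$, with $e=0$ if this vector vanishes. Because the learner is deterministic, $e$ is a function of $U$. By Hoeffding's lemma, $F_w=\langle\Psi(w),e-\mathbb E^{\tilde S}e\rangle$ is admissible. Its bias is $\mathbb E^{\tilde S}\|\Psi(W)-m\|$. Therefore

$$\mathbb E\|\Psi(W)-m\|\le\sqrt n\,\mathrm{Ch}(\theta).\tag{D.3}$$

**Independent runs.** Let $W^0=W$. Let $W^1$ be the output when the signs in $I_1$ are reversed, and $W^2$ the output when all signs are reversed. The three outputs have the same law given $\tilde S$. So (D.3) bounds both $\mathbb E\rho(W^0,W^1)$ and $\mathbb E\rho(W^1,W^2)$ by $2\sqrt n\,\mathrm{Ch}(\theta)$.

The examples $(S_i')_{i\in I_2}$ are independent of $(W^0,W^1)$. Let $\hat p$ be the fraction of them on which these outputs disagree, and let $p=\mu_\theta(\mathrm{Dis}(W^0,W^1))$. Then $\hat p\le3\rho(W^0,W^1)^2$. Also $\mathbb E|\sqrt{\hat p}-\sqrt p|\le\sqrt{3/n}$, because $|\sqrt{\hat p}-\sqrt p|\le|\hat p-p|/\sqrt p$ for $p>0$.

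The same argument applies to $(W^1,W^2)$, using $(S_i)_{i\in I_1}$. The triangle inequality now gives

$$\mathbb E\sqrt{\mu_\theta(\mathrm{Dis}(W^0,W^2))}\le C\big(\sqrt n\,\mathrm{Ch}(\theta)+n^{-1/2}\big).\tag{D.4}$$

**The undecided region.** The outputs $W^0$ and $W^2$ are trained on $S$ and $S'$, so they are independent copies. Each $\xi\in B_\theta$ therefore lies in $\mathcal D=\mathrm{Dis}(W^0,W^2)$ with probability $2q_\theta(\xi)(1-q_\theta(\xi))\ge\frac38$. For any finite measure $\nu$ on examples,

$$\tfrac38\,\nu(B_\theta)\le\mathbb E\,\nu(B_\theta\cap\mathcal D)\le\sqrt{\nu(B_\theta)}\;\mathbb E\sqrt{\nu(\mathcal D)}.\tag{D.5}$$

For a proper learner, take $d\nu=\langle v,z-\theta\rangle^2d\mu_\theta$. By (D.2), $\nu(\mathcal D)\le C\mu_\theta(\mathcal D)$. Then (D.4) and (D.5) give the claim with $\tau=1$.

For an arbitrary learner, take $\nu=\mu_\theta$. This gives $\mu_\theta(B_\theta)\le C(n\,\mathrm{Ch}(\theta)^2+1/n)$. Splitting at $\langle v,G\rangle^2=4\log n$ gives $\Lambda(\theta)\le4\mu_\theta(B_\theta)\log n+C/n$, which completes the proof. ∎

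## E Proof of Theorem 5

Choose $c_0\le c_1$ and $C_0\ge1$. Take $\theta$ from Lemma 3(b). Condition (2) forces $n\ge2C_0/c_0$. For large $C_0$, the last term in Lemma 2 is therefore at most $T(\theta)/2$. Hence

$$\mathrm{Ch}(\theta)\ge c\,\frac dn\,\big(\Lambda(\theta)+\sqrt{d/n}\big)^{-1/2}.\tag{E.1}$$

Part (a) follows from Lemma 3(a) and $d/n\le\epsilon$.

For part (b), Lemma 4 gives

$$\Lambda(\theta)+\sqrt{d/n}\le C\max\{\tau n\,\mathrm{Ch}(\theta)^2,\ \sqrt{d/n}\}.$$

If the second entry is larger, (E.1) gives $\mathrm{Ch}(\theta)\ge c(d/n)^{3/4}\ge c\,d^{1/2}n^{-3/4}$. Otherwise it gives $\sqrt{\tau n}\,\mathrm{Ch}(\theta)^2\ge cd/n$. In that case $\mathrm{Ch}(\theta)\ge c\,\tau^{-1/4}d^{1/2}n^{-3/4}$. ∎

## F Proof of Theorem 6

Fix a resolution $\Delta\ge\sqrt{d/n}$. Put $s=\Delta/\sqrt d$ and $J=d^2/(n\Delta^2)$.

**Lemma F.1.** *If a learner outputs $W=h_Q$, where $Q\ne0$ almost surely and $\mathbb E\|Q-\theta\|^4\le C\Delta^4$, then*

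$$\mathrm{exc}(\theta)\le C\Delta^2,\qquad\mathbb E\rho(W,h_\theta)^8\le C\Delta^4.$$

*Proof.* We have $\big\|Q/\|Q\|-u\big\|\le2\|Q-\theta\|$. So the first claim follows from (D.1).

The sets $\mathrm{Dis}(h_a,h_\theta)$ form a class of VC-dimension at most $d+1$. Let $\mathcal V$ be the largest deviation between their frequencies on $\tilde S$ and their probabilities. The VC law of large numbers gives $\mathbb E\mathcal V\le C\sqrt{d/n}$ [18, Theorem 8.3.23]. McDiarmid's inequality then gives $\mathbb E\mathcal V^4\le C(d/n)^2$. By (D.2), $\rho(W,h_\theta)^2\le C\|Q-\theta\|+2\mathcal V$, which proves the second claim. ∎

In this appendix, let

$$\bar Z=\frac1{n-1}\sum_{j\ge2}Z_j,\qquad m=\mathbb E^{\tilde S}\bar Z,\qquad a=\frac{\|\bar Z-m\|^2}{2s^2}.$$

Since $\bar Z-m\sim N(0,I_d/(2(n-1)))$, we have $\mathbb Ea^2\le CJ^2$.

**(a) The randomized learner.** Draw $Q\sim N(\bar Z,s^2I_d)$ and output $h_Q$. Lemma F.1 applies. Comparing with the reference law $N(m,s^2I_d)$ gives $I(Q;U\mid\tilde S)\le\mathbb Ea\le CJ$. Apply (A.1) to $h_Q$ and $h_\theta$, and then use Cauchy–Schwarz over $\tilde S$:

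$$\mathrm{Ch}(\theta)\le C\sqrt{\Delta J/n}=\frac{Cd}{n\sqrt\Delta}.$$

Take $\Delta=c'\sqrt\epsilon$, with $c'$ small enough to ensure $\epsilon$-accuracy. For large $C_0$, condition (2) gives $\Delta\ge\sqrt{d/n}$.

**(b) The deterministic learner.** We simulate the same Gaussian noise by the Poisson functional representation [11], using the first example as the seed.

Let $\omega$ be the fractional part of the first coordinate of $Z_1$. It is independent of $(\bar Z,m)$ and has density at most $1+\varphi(0)<2$. Fix a measurable map that sends a uniform number in $[0,1)$ to a unit-intensity Poisson process $\{(p_i,t_i)\}$ on $\mathbb R^d\times(0,\infty)$. Apply this map to $\omega$.

Let $f$ and $f_0$ be the densities of $N(\bar Z,s^2I_d)$ and $N(m,s^2I_d)$. The learner selects the point that minimizes $t_i/f(p_i)$, calls its location $Q$, and outputs $h_Q$. For the analysis, let $K$ be the rank of that point when all points are ordered by $t_i/f_0(p_i)$.

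*Moments of $Q$ and $K$.* These are functions of $(\omega,\bar Z,m)$. At the cost of a factor of two, we may compute their moments with $\omega$ uniform.

Condition on $(\bar Z,m)$. By the mapping theorem, $Q$ has density $f$, and the minimal value $E$ is an independent standard exponential variable. In particular, Lemma F.1 applies.

Put $\beta=f(Q)/f_0(Q)$. Given $(Q,E)$, the other points form a Poisson process on $\{t>Ef(p)\}$. Those that precede the selected point lie in $\{t<E\beta f_0(p)\}$, a set of volume $E\beta$. Hence $\mathbb E[K\mid Q]\le1+\beta$, as in [10].

Since $\log^2x\le x$ for $x\ge1$, it follows that $\mathbb E\log^2K\le2\,\mathbb E\log^2(1+\beta)+2$. Also, $\log\beta\sim N(a,2a)$. Averaging over $(\bar Z,m)$, we conclude that

$$\mathbb E\mathcal L^2\le C(1+J)^2,\qquad\text{where }\mathcal L=\log(4K^2).$$

*The rate-distortion function.* Given $\tilde S$, the pair $(U_1,K)$ determines $W$. The numbers $\mathcal L$ satisfy Kraft's inequality over these pairs, because $2\sum_{k\ge1}1/(4k^2)<1$.

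At scale $D$, let $\Pi(w)=h_\theta$ if $\rho(w,h_\theta)\le D$, and let $\Pi(w)=w$ otherwise. Put $\mathcal E_D=\{\rho(W,h_\theta)>D\}$. To describe $\Pi(W)$, it suffices to state whether $\mathcal E_D$ occurs and, if so, to give $(U_1,K)$. The binary entropy of $p$ is at most $2\sqrt p$, so

$$R^{\tilde S}(D)\le2\sqrt{\Pr(\mathcal E_D\mid\tilde S)}+\mathbb E^{\tilde S}[\mathbb 1_{\mathcal E_D}\mathcal L].$$

Cauchy–Schwarz gives $\mathbb ER^{\tilde S}(D)\le C(1+J)\sqrt{\Pr(\mathcal E_D)}$. Lemma F.1 gives $\Pr(\mathcal E_D)\le\min(1,C\Delta^4/D^8)$. Therefore

$$\mathrm{CCMI}(\theta)\le C\sqrt{\frac{1+J}n}\sum_{k\ge0}2^{-k}\min(1,4^k\Delta)\le C\sqrt{\frac{\Delta(1+J)}n}.$$

Take $\Delta=\min(c'\sqrt\epsilon,\ d/\sqrt n)$, which is at least $\sqrt{d/n}$. The learner is $\epsilon$-accurate and $J\ge1$. Thus

$$\mathrm{CCMI}(\theta)\le\frac{Cd}{n\sqrt\Delta}\le C\Big(\frac d{n\epsilon^{1/4}}+\frac{d^{1/2}}{n^{3/4}}\Big).\qquad∎$$

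## G Proof of Corollary 7

For small $c_2$, the value $\epsilon_*=(d/n)^{4/5}$ satisfies (2), and $d/(n\epsilon_*^{1/4})=\epsilon_*$. Theorem 6 with $\epsilon=\epsilon_*$ gives both upper bounds.

Conversely, a learner either fails to be $\epsilon_*$-accurate or has $\sup_\theta\mathrm{Ch}\ge c\epsilon_*$, by Theorem 5(a). A deterministic proper learner either fails to be $c_0$-accurate or has $\sup_\theta\mathrm{Ch}\ge c\,d^{1/2}n^{-3/4}$, by Theorem 5(b). Together with Lemma 1, these alternatives give both lower bounds. ∎

## H Proofs of Proposition 8 and Corollary 9

**Proposition 8.** Let $L_k$ be the expected risk of the plug-in learner on $k$ examples. By (D.1), $0\le L_k-L_\theta(h_\theta)\le4d/k$. This proves the first claim and gives $|L_n-L_{n-1}|\le Cd/n$.

Put $M=\sum_{j\ge2}Z_j$. The expected training error is $\Pr(\langle M+Z_1,Z_1\rangle<0)$, while $L_{n-1}=\Pr(\langle M,Z_1\rangle<0)$. Their difference is the probability that

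$$-\|Z_1\|^2\le\langle M,Z_1\rangle<0.$$

Given $M$, write $Z_1=tM/\|M\|+Z_\perp$. The components $t$ and $Z_\perp$ are independent, and $t$ has density at most one. The displayed event implies $|t|\|M\|\le t^2+\|Z_\perp\|^2$. So either $|t|\ge\|M\|/2$ or $|t|\le2\|Z_\perp\|^2/\|M\|$.

If $\|M\|\ge(n-1)/2$, these two events have probabilities at most $C/n^2$ and $Cd/n$. Finally, Markov's inequality gives $\Pr(\|M\|<(n-1)/2)\le4d/(n-1)$. ∎

**Corollary 9.** The noisy risk of $w$ is $(1-\gamma)/2+\gamma L_\theta(w)$. Given a $\gamma\epsilon$-accurate learner for the noisy problem, flip the labels of a clean sample and run that learner. The result is a randomized $\epsilon$-accurate learner for the clean problem.

Draw the flips for all $2n$ examples of the super sample. Admissibility does not involve the labels. Given the clean super sample and the flips, the law of $(U,W)$ is its law given the noisy super sample. Moving the supremum in (1) inside the expectation over the flips shows that the noisy value of $\mathrm{Ch}$ is at least the clean value. Theorem 5(a) now gives the lower bound.

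For the second claim, let $\hat v$ be a top unit eigenvector of $\hat\Sigma=\frac1n\sum_jX_jX_j^\top$, with $\hat v_1\ge0$. Output $h_{\hat v}$. The matrix $\Sigma=\mathbb E\hat\Sigma=I_d+\theta\theta^\top$ has spectral gap at least one. Subgaussian covariance estimation gives $\mathbb E\|\hat\Sigma-\Sigma\|^2\le Cd/n$ [18, Sections 4.6–4.7]. The Davis–Kahan theorem gives $\min_\pm\|\hat v\pm u\|\le C\|\hat\Sigma-\Sigma\|$ [18, Theorem 4.5.5].

Since $u_1\ge\frac12$, we have $\|\hat v+u\|\ge\frac12$, and hence $\|\hat v-u\|\le4\min_\pm\|\hat v\pm u\|$. By (D.1), the noisy excess risk is at most $C\gamma d/n$. This is at most $\gamma\epsilon$ for large $C_0$.

The output does not depend on the flips. Its noisy generalization gap is therefore $\gamma$ times its clean gap, which is at most one in absolute value. ∎
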